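# What Robust Secure Aggregation Reveals in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric median of private model updates can be computed by calling a secure average oracle once per Weiszfeld iteration. This procedure is regarded as private because no device carries much weight in any one average. We ask what a server that follows the protocol learns from all the averages together. For isotropic high-dimensional updates, we show that the information revealed about a device by $R$ calls is, up to a small additive error, its leverage score in a regression on polynomials of degree $R$ in the device weights. This yields sharp thresholds. With $m$ devices, the heaviest device passes from hidden to fully recoverable at $\frac14\ln m$ calls for exponentially distributed dataset sizes, and at order $\sqrt{\ln m}$ calls for lognormal sizes. In both cases every effective weight remains $m^{-1+o(1)}$. For power-law sizes, a constant number of calls leaks a constant fraction of an update, and the server only has to subtract its last two iterates. We also treat Gaussian updates, finite precision, and a server that chooses what it broadcasts.

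## 1 Introduction

Secure aggregation lets a server compute a weighted average of model updates without seeing any of them. Pillutla, Kakade and Harchaoui [1] observed that a few such averages also give a robust aggregate. Their algorithm, RFA, approximates the geometric median by a smoothed Weiszfeld iteration in which each device reweights its own update.

The privacy argument of [1] considers one average at a time. It bounds the effective weight of each device, so that every update is mixed with many others before the server sees it. However, the server receives several mixtures of the *same* updates, and it can take linear combinations of them.

We study the following question: *after how many Weiszfeld iterations can an honest-but-curious server unmix an individual update?* A count of equations suggests that $m$ devices are safe for about $m$ iterations. The answer can be exponentially smaller, and even constant. The cause is the standard practice, followed in [1], of weighting devices by their dataset sizes.

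**Contributions.** Our findings can be summarized as follows.

> *Each Weiszfeld iteration raises the device weights to the next power. After $R$ calls, the server essentially knows $\sum_i Q(\alpha_i)(w_i-\mu)$ for every polynomial $Q$ of degree at most $R$ with $Q(0)=0$, and nothing more.*

Here $\alpha_i$ is the weight of device $i$, $w_i$ is its update, and $\mu$ is the population mean.

(a) *Leakage formula:* We determine the error of the best possible reconstruction of each update. The formula is uniform over weight vectors, however ill-conditioned the unmixing problem is.

(b) *Sharp thresholds:* We locate the number of calls at which privacy fails for four standard laws of dataset sizes. Each attack is matched by an information-theoretic converse.

(c) *Extensions:* We give an attack that needs no knowledge of the weights, and we prove stability under Gaussian sampling and rounding. We also show that a server choosing its broadcasts needs only $O(\log\log m)$ calls, even with equal weights.

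**Overview.** Section 2 reviews earlier work, and Section 3 defines leakage. Section 4 proves the leakage formula and states its consequences. The remaining proofs are in the appendices.

## 2 Related Work

*Secure aggregation* [2] reveals only a sum. Elkordy et al. [3] bound the information that a sum carries about one device, and the bound decays with the cohort size. For iterated sums, the closest work is the bound on effective weights in [1, Definition 1 and Proposition 3]. That bound is correct, but we show that it does not control reconstruction.

*Passive attacks* on aggregates go back at least to Dinur and Nissim [4]. In federated learning, they exploit cohorts that change across rounds [5, 6] or the topology of a decentralized network [7, 8]. Our attack takes place inside a single aggregation, with a fixed cohort and every device present in every sum. We know of no earlier analysis of the Weiszfeld transcript.

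*Active attacks* tamper with the model sent to the devices [9, 10]. Our active extension leaves the model and the updates unchanged. It implements the tensor power method [11] using Weiszfeld's weights.

*Krylov methods* supply the intuition. The local convergence of Weiszfeld's algorithm is governed by its linearization [12]. The eigenvectors that a Krylov method finds first are described by extremal problems for polynomials [13]. Our converse follows the analysis of random least squares through Christoffel functions [14]. The lognormal threshold is the freezing point of the random energy model [15], and the power-law computation is classical [16]. Our main technical contribution is to show that the span of the *nonlinear* iterates stays close to a Krylov space, with no loss from conditioning.

## 3 Problem Setup: Robust Aggregation with a Curious Server

### 3.1 The Smoothed Weiszfeld Algorithm: Review

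Device $i\in[m]$ holds $w_i\in\mathbb R^d$ and has weight $\alpha_i>0$, where $\sum_i\alpha_i=1$. Let $s=\max_i\alpha_i$. Starting from $v^{(0)}$, Algorithm 2 of [1] computes

$$
v^{(r+1)}=\Phi(v^{(r)}):=\sum_{i=1}^m p_i^{(r+1)}w_i,\qquad 
p_i^{(r+1)}\propto\frac{\alpha_i}{\nu\vee\|v^{(r)}-w_i\|},\qquad \sum_ip_i^{(r+1)}=1 .
$$

The *transcript* of $R$ oracle calls is $(v^{(1)},\dots,v^{(R)})$. In the terminology of [1], the aggregate is $s'$-privacy preserving if all effective weights $p_i^{(r)}$ are at most $s'$. As in [1], we take the oracle to be exact; Section 4.2 relaxes this.

### 3.2 Data Model and Leakage

We use the *frame model*

$$
w_i=\mu+\sigma e_i ,
$$

where $d>m$ and $E=(e_1,\dots,e_m)$ is a uniformly random orthonormal frame orthogonal to $v^{(0)}-\mu$. This is the high-dimensional limit of the isotropic Gaussian model used to discuss heterogeneity in [1]. We return to Gaussian updates in Section 4.2. No device is corrupted, and $\nu\le\sigma/2$.

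All updates are equidistant from $v^{(0)}$. Hence $p^{(1)}=\alpha$, and $v^{(1)}$ is the usual FedAvg aggregate.

**Definition 1.** The leakage of device $i$ after $R$ calls is

$$
\mathrm{Leak}_i(R)=1-\sigma^{-2}\inf_{\widehat w}\mathbb E\|\widehat w-w_i\|^2 .
$$

The infimum is over all functions of the transcript and of $\mu,\sigma,\alpha,v^{(0)}$.

Leakage $0$ means that the transcript does not improve on the guess $\mu$. Leakage $1$ means exact recovery. Giving $\mu$ to the server strengthens our converses, and our attacks will not need it.

For $r\ge1$, orthonormality gives

$$
\|v^{(r)}-w_i\|^2=\sigma^2\big(1+\|p^{(r)}\|^2-2p_i^{(r)}\big). \tag{1}
$$

Thus $S_R=\operatorname{span}\{p^{(1)},\dots,p^{(R)}\}$ does not depend on the frame. Write $P_S$ for orthogonal projection onto $S$, and $\mathbf 1_i$ for the $i$th basis vector of $\mathbb R^m$.

**Proposition 2.** $\mathrm{Leak}_i(R)=\|P_{S_R}\mathbf 1_i\|^2$.

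*Proof.* Knowing the transcript is equivalent to knowing $E$ on $S_R$. Changing the sign of $E$ on $S_R^\perp$ preserves both its law and the transcript. Therefore $\mathbb E[e_i\mid\text{transcript}]=EP_{S_R}\mathbf 1_i$. The conditional mean minimizes the squared error. ∎

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. For a scalar function $f$, we write $f(\alpha)=(f(\alpha_i))_{i\le m}$. In particular, $\alpha^k$ is an entrywise power.

## 4 Leakage of the Smoothed Weiszfeld Algorithm

Let $\mathcal P_R$ be the space of polynomials of degree at most $R$ that vanish at $0$. Define

$$
K_R=\operatorname{span}\{\alpha,\alpha^2,\dots,\alpha^R\},\qquad 
\ell_i(R)=\|P_{K_R}\mathbf 1_i\|^2=\max_{Q\in\mathcal P_R,\ Q(\alpha)\neq0}\frac{Q(\alpha_i)^2}{\sum_jQ(\alpha_j)^2}.
$$

**Theorem 3.** For every weight vector and every $R$ with $R^2s\le c$, all effective weights are at most $2s$, and

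$$
\|P_{S_R}-P_{K_R}\|\le CRs .
$$

Consequently, $|\mathrm{Leak}_i(R)-\ell_i(R)|\le CRs$ for every device $i$.

Taking $Q(x)=x^R$ shows that the heaviest device leaks at least $(\|\alpha\|_\infty/\|\alpha\|_{2R})^{2R}-CRs$. The criterion of [1] controls only $\|\alpha\|_\infty/\|\alpha\|_1$.

To see why powers appear, consider the Jacobian of $\Phi$ at its fixed point. It equals $\sum_ip_iu_iu_i^\top$, where $u_i$ is the unit vector toward $w_i$. Hence the increments resemble a power iteration whose eigenvectors are the individual updates.

This observation does not prove the theorem. The vectors $\alpha^k$ can be arbitrarily close to linearly dependent, so small nonlinear errors could change their span completely. We avoid this difficulty by treating the effective weight as an analytic function of the original weight.

**Effective weights as power series.** For $f(x)=\sum_ka_kx^k$, let $|f|_\rho=\sum_k|a_k|\rho^k$. This norm is complete and submultiplicative. If $s\le\rho$ and $x^k$ divides $f$, then

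$$
|f(\alpha_j)|\le(\alpha_j/\rho)^k|f|_\rho. \tag{2}
$$

The next lemma is proved in Appendix A.

**Lemma 4.** There is a universal $c_0\in(0,1)$ with the following property. Suppose $s\le c_0\rho$ and $R\rho\le c_0$. Then there are power series $\delta_1,\dots,\delta_R$, vanishing at $0$ and depending only on $\alpha$, such that

$$
p^{(r)}=(\delta_1+\dots+\delta_r)(\alpha),\qquad p_i^{(r)}\le2\alpha_i,\qquad |\delta_r-x^r|_\rho\le\rho^r/3 .
$$

Let $f=\sum_{r\le R}\lambda_r\delta_r$, and let $Q$ be its Taylor polynomial of degree $R$. The lemma gives $|f-\sum_r\lambda_rx^r|_\rho\le\frac13\sum_r|\lambda_r|\rho^r$. Hence

$$
\sum_r|\lambda_r|\rho^r\le\tfrac32|Q|_\rho,\qquad |f-Q|_\rho\le\tfrac12|Q|_\rho. \tag{3}
$$

In particular, $\lambda\mapsto Q$ is a linear bijection from $\mathbb R^R$ onto $\mathcal P_R$.

*Proof of Theorem 3.* Set $\rho=c_0/R$. For small enough $c$, Lemma 4 applies and $Rs/\rho\le1/20$. Assume first that there are at least $R$ distinct weights.

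*Step 1: an orthogonal basis.* For $k\le R$, let $\pi_k\in\mathcal P_k$ be the monic polynomial of degree $k$ that minimizes $\gamma_k:=\|\pi_k(\alpha)\|$. The vectors $\pi_k(\alpha)$ are nonzero and orthogonal. Comparing $\pi_{k+1}$ with $x\pi_k$ gives

$$
\gamma_{k+1}\le s\gamma_k. \tag{4}
$$

Moreover, $\pi_k(x)/x$ is an orthogonal polynomial for the measure with mass $\alpha_j^2$ at each $\alpha_j$. All zeros of $\pi_k$ therefore lie in $[0,s]$, and

$$
|\pi_k-x^k|_\rho\le(\rho+s)^k-\rho^k\le\rho^k/10. \tag{5}
$$

*Step 2: division by $\pi_R$.* On series vanishing at $0$, define the linear operator $U$ by $Ux^k=x^k$ for $k\le R$ and $Ux^{R+j}=\pi_Rx^j$ for $j\ge1$. By (5), $U$ is within $1/10$ of the identity in the operator norm induced by $|\cdot|_\rho$.

Take $\lambda\ne0$, with $f$ and $Q$ as in (3). Then $|U^{-1}f-f|_\rho\le|f|_\rho/9\le|Q|_\rho/6$. Write $U^{-1}f=\widetilde Q+x^Ru$, where $\widetilde Q\in\mathcal P_R$ and $u(0)=0$. We have $|\widetilde Q|_\rho\ge\frac56|Q|_\rho$ and $\rho^R|u|_\rho\le\frac23|Q|_\rho$. Thus

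$$
f=\widetilde Q+\pi_Ru,\qquad \widetilde Q\neq0,\qquad |u|_\rho\le\rho^{-R}|\widetilde Q|_\rho. \tag{6}
$$

*Step 3: the conditioning cancels.* Expand $\widetilde Q=\sum_kd_k\pi_k$. Orthogonality and (4) bound the coefficients, and then (5) and (6) bound $u$:

$$
|d_k|\le\frac{s^{R-k}\|\widetilde Q(\alpha)\|}{\gamma_R},\qquad 
|u|_\rho\le1.1\sum_{k}|d_k|\rho^{k-R}\le\frac{2\|\widetilde Q(\alpha)\|}{\gamma_R}. \tag{7}
$$

Since $u(0)=0$, inequality (2) gives

$$
\|f(\alpha)-\widetilde Q(\alpha)\|\le\gamma_R\,\frac s\rho\,|u|_\rho\le\frac{2s}\rho\,\|\widetilde Q(\alpha)\|. \tag{8}
$$

The factor $\gamma_R$, which can be arbitrarily small, has cancelled.

There are at least $R$ distinct positive weights, so $\widetilde Q(\alpha)\ne0$. By (8), $f(\alpha)\neq0$ as well. Hence $\dim S_R=R=\dim K_R$. Also by (8), every nonzero vector of $S_R$ makes an angle with $K_R$ whose sine is at most $2s/\rho$. For subspaces of equal dimension, this gives $\|P_{S_R}-P_{K_R}\|\le2Rs/c_0$.

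Finally, suppose there are only $n<R$ distinct weights. Then $K_R$ is the $n$-dimensional space of vectors that are constant on groups of equal weight. It contains $S_R\supseteq S_n$, and $\dim S_n=n$ by the case already proved. So $S_R=K_R$. ∎

### 4.1 Thresholds for Random Dataset Sizes

Let the dataset sizes $N_1,\dots,N_m$ be i.i.d. copies of $N$, and set $\alpha_i=N_i/\sum_jN_j$. Relabel the devices in decreasing order of size, and let $m\to\infty$. We say that the cohort is *hidden* if $\max_i\mathrm{Leak}_i(R)\to0$ in probability. We say that it is *exposed* if $\mathrm{Leak}_1(R)\to1$ in probability.

**Theorem 5.** Fix $\varepsilon\in(0,1/2)$.

(a) *Power law.* Let $\mathbb P(N>x)=x^{-a}$ for $x\ge1$, with $a>2$, and let $R$ be fixed. The cohort is hidden if $R<a/2$. If $R>a/2$, then
$$\liminf_{m\to\infty}\mathbb E\,\mathrm{Leak}_1(R)\ge1-\frac a{2R}.$$

(b) *Lognormal.* Let $\ln N\sim\mathcal N(0,b^2)$ and $R^\star=b^{-1}\sqrt{(\ln m)/2}$. The cohort is hidden if $R\le(1-\varepsilon)R^\star$ and exposed if $R\ge(1+\varepsilon)R^\star$.

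(c) *Exponential.* For exponential $N$, the conclusion of (b) holds with $R^\star=\frac14\ln m$.

(d) *Uniform.* Let $N$ be uniform on $[1,2]$. The cohort is hidden if $R\le m^{1/2-\varepsilon}$ and exposed if $R\ge m^{1/2+\varepsilon}$.

The proof is in Appendix B. In all four cases, the single average used by FedAvg hides the cohort, and the effective weights of RFA tend to zero. Yet the budget $R=3$ used in [1] leaks a constant fraction of an update for every power law with $2<a<6$.

**Remark 6.** Exposure does not require knowledge of $\mu$ or $\sigma$. Write $P_{S_R}\mathbf 1_1=\sum_r\lambda_r\delta_r(\alpha)$, where $\lambda$ depends only on the weights, and output

$$
\widehat w=v^{(1)}+\sum_{r=2}^R\lambda_r\big(v^{(r)}-v^{(r-1)}\big). \tag{9}
$$

Let $\eta^2=1-\mathrm{Leak}_1(R)$. The entries of $\delta_r(\alpha)$ sum to $1$ for $r=1$ and to $0$ for $r\geq2$, so $|1-\lambda_1|\le\sqrt m\,\eta$. Therefore $\|\widehat w-w_1\|\le\sigma\eta(1+\sqrt m\|\alpha\|)$. By the law of large numbers, $\sqrt m\|\alpha\|$ is bounded in probability in all four cases.

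### 4.2 Extensions

The following three results are proved in Appendix C.

**Unknown weights.** For power laws, concealing the dataset sizes does not help.

**Proposition 7.** In Theorem 5(a), let $R>a/2$. The squared cosine of the angle between $v^{(R)}-v^{(R-1)}$ and $w_1-\mu$ equals $\alpha_1^{2R}/\sum_j\alpha_j^{2R}+o_{\mathbb P}(1)$. Its expectation is at least $1-a/(2R)-o(1)$.

**Gaussian updates and finite precision.** Exact orthogonality and exact arithmetic are not essential.

**Proposition 8.** Consider Theorem 5(a) with fixed $R$, or (b) or (c) with $R=O(R^\star)$. There is a constant $A$, independent of $m$, such that the following holds for independent $w_i\sim\mathcal N(\mu,\sigma^2I/d)$ and $d\ge m^A$.

(i) The leakages differ from their frame-model values by $o_{\mathbb P}(1)$, uniformly over devices. The error of (9) also differs from its frame-model value by $o_{\mathbb P}(\sigma)$.

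(ii) Perturbing each oracle answer by at most $\sigma m^{-AR}$ changes (9) by $o_{\mathbb P}(\sigma)$.

**Chosen broadcasts.** With equal weights, (1) gives $p^{(r)}=\alpha$ for every $r$. Each device then leaks exactly $1/m$ in the frame model. This protection requires the server to broadcast the true iterates.

**Proposition 9.** In the frame model with $\alpha_i=1/m$, a server that knows $\sigma$ and chooses its broadcast points can recover one update to error $o_{\mathbb P}(\sigma)$ in $O(\log\log m)$ exact calls. Every effective weight is $(1+o(1))/m$.

## 5 Conclusion

We determined what the Weiszfeld transcript reveals about each device for isotropic updates. Privacy is governed by the polynomial leverage scores of the weights, and it can fail long before the number of calls approaches the number of devices. Small effective weights in each call are therefore not enough to protect an iterative secure aggregate.

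Our thresholds are asymptotic, and our attacks use a precision that grows with $R$. Correlated updates, updates of unequal scale, and the least noise needed to restore privacy remain to be studied.

## References

[1] K. Pillutla, S. M. Kakade, Z. Harchaoui. Robust aggregation for federated learning. arXiv:1912.13445.

[2] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[3] A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, S. Avestimehr. How much privacy does federated learning with secure aggregation guarantee? PoPETs, 2023.

[4] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.

[5] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, M. Mitzenmacher. Gradient disaggregation: breaking privacy in federated learning by reconstructing the user participant matrix. ICML, 2021.

[6] J. So, R. E. Ali, B. Güler, J. Jiao, S. Avestimehr. Securing secure aggregation: mitigating multi-round privacy leakage in federated learning. AAAI, 2023.

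[7] A. El Mrini, E. Cyffers, A. Bellet. Privacy attacks in decentralized learning. ICML, 2024.

[8] W. Yu, C. Ji, J. Bjerva, Q. Li. When topology betrays privacy: lattice-based reconstruction attacks on secure aggregation in decentralized federated learning. arXiv:2609.08476.

[9] D. Pasquini, D. Francati, G. Ateniese. Eluding secure aggregation in federated learning via model inconsistency. CCS, 2022.

[10] L. Fowl, J. Geiping, W. Czaja, M. Goldblum, T. Goldstein. Robbing the Fed: directly obtaining private data in federated learning with modified models. ICLR, 2022.

[11] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[12] I. N. Katz. Local convergence in Fermat's problem. Math. Programming, 1974.

[13] A. B. J. Kuijlaars. Which eigenvalues are found by the Lanczos method? SIAM J. Matrix Anal. Appl., 2000.

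[14] A. Cohen, M. A. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. Found. Comput. Math., 2013.

[15] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.

[16] D. A. Darling. The influence of the maximum term in the addition of independent random variables. Trans. AMS, 1952.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[18] G. Szegő. *Orthogonal Polynomials*. AMS, 4th ed., 1975.

## Appendix A. Effective Weights as Power Series

*Proof of Lemma 4.* Set $f_0=0$, and define

$$
q_r=\|f_r(\alpha)\|^2,\qquad h_r=(1+q_r-2f_r)^{-1/2},\qquad Z_r=\sum_j\alpha_jh_r(\alpha_j),\qquad f_{r+1}=xh_r/Z_r .
$$

For now, let $\rho$ be any radius in $[s,c_0]$. We show by induction that $|f_r|_\rho\le2\rho$.

The induction hypothesis and (2) give $|f_r(\alpha_j)|\le2\alpha_j$. Hence $q_r\le4s$ and $|q_r-2f_r|_\rho\le8\rho$. The binomial series gives $|h_r-1|_\rho\le C\rho$, and therefore $|Z_r-1|\le C\rho$. Thus $|f_{r+1}|_\rho\le\rho(1+C\rho)\le2\rho$.

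The squared distances in (1) are then at least $\sigma^2(1-4s)$, so the smoothing is inactive. It follows that $p^{(r)}=f_r(\alpha)$ for all $r\ge1$.

Let $\delta_r=f_r-f_{r-1}$, so that $\delta_1=x$. For $r\geq1$,

$$
h_r-h_{r-1}=k_r\Big(\delta_r-\frac{q_r-q_{r-1}}2\Big),\qquad 
k_r=\int_0^1\big(1+(1-t)(q_{r-1}-2f_{r-1})+t(q_r-2f_r)\big)^{-3/2}dt ,
$$

and $|k_r-1|_\rho\le C\rho$. Put $D_r=\sum_j\alpha_j|\delta_r(\alpha_j)|$. Then $|q_r-q_{r-1}|\le4D_r$, and hence $|Z_r-Z_{r-1}|\le CD_r$. Define

$$
A_r=\frac{k_r}{Z_r},\qquad B_r=-A_r\frac{q_r-q_{r-1}}2-h_{r-1}\frac{Z_r-Z_{r-1}}{Z_rZ_{r-1}}.
$$

Subtracting consecutive iterates gives

$$
\delta_{r+1}=x(A_r\delta_r+B_r),\qquad |A_r-1|_\rho\le C\rho,\qquad |B_r|_\rho\le CD_r. \tag{10}
$$

First apply (10) at radius $s$. Since $D_r\le|\delta_r|_s$, we obtain $|\delta_{r+1}|_s\le Cs|\delta_r|_s$, and so $D_r\le(Cs)^r$.

Now apply (10) at the radius in the lemma. The errors $\epsilon_r=\rho^{-r}|\delta_r-x^r|_\rho$ satisfy $\epsilon_1=0$ and

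$$
\epsilon_{r+1}\le(1+C\rho)\epsilon_r+C\rho+(Cs/\rho)^r .
$$

For small $c_0$, summing gives $\epsilon_r\le Ce^{CR\rho}(R\rho+s/\rho)\le1/3$ for all $r\le R$. ∎

## Appendix B. Proof of the Thresholds

Leakage is nondecreasing in $R$, so it suffices to treat the boundary values of $R$ in Theorem 5. At these values $R^2s\to0$ in probability, except for the exposure claim in (d), which we treat directly. By Theorem 3, we may otherwise study $\ell_i(R)$.

These scores are invariant under rescaling the weights, so we use $N_i$ in place of $\alpha_i$. Below, "whp" means with probability tending to one.

**Lemma 10 (hiding).** Let $\varphi_1,\dots,\varphi_k$ be orthonormal for the law of $N$, with span containing $\mathcal P_R$. Put $\mathcal K=\sum_l\varphi_l^2$. Suppose that $M=M(m)$ satisfies

$$
M\ln(2k)/m\to0,\qquad \mathbb E\big[\mathcal K(N);\,\mathcal K(N)>M\big]\to0 .
$$

Then $\max_i\ell_i(R)\to0$ in probability.

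*Proof.* We use the matrix Chernoff bound [17, Theorem 1.1]. It concerns independent positive semidefinite $k\times k$ matrices of norm at most $M$. If the expectation of their sum is at least $tI$, then the sum is at least $tI/2$ except with probability $ke^{-t/(8M)}$.

The truncated matrix $\varphi(N)\varphi(N)^\top 1\{\mathcal K(N)\le M\}$ has expectation at least $(1-o(1))I$. Hence $\sum_j\varphi(N_j)\varphi(N_j)^\top\succeq mI/3$ whp. On this event, $\ell_i(R)\le3\mathcal K(N_i)/m$. Finally, for fixed $\eta>0$,

$$
\mathbb P\big(\max_i\mathcal K(N_i)>\eta m\big)\le\eta^{-1}\mathbb E[\mathcal K(N);\,\mathcal K(N)>\eta m]\to0 .\qquad∎
$$

**Lemma 11 (amplification).** With $g=1-N_2/N_1$,

$$
\frac1{\ell_1(R+k)}-1\le\frac{4e^{-2k\sqrt g}}{\ell_1(R)} .
$$

*Proof.* Multiply an optimal polynomial by the Chebyshev polynomial $T_k(2x/N_2-1)$. This factor has modulus at most $1$ on $[0,N_2]$. At $N_1$, it is at least $\frac12(1+2\sqrt g)^k\ge\frac12e^{k\sqrt g}$. ∎

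**Power law.** If $2R<a$, take an orthonormal basis of $\mathcal P_R$. Then $\mathcal K$ is a fixed integrable function, and Lemma 10 applies with $M=\sqrt m$.

Now let $\theta=a/(2R)<1$. Write $N_j=U_j^{-1/a}$, where the $U_j$ are uniform order statistics. Given $U_1=u$, the others are an ordered uniform sample on $(u,1)$. Since $\mathbb E[U_1/(1-U_1)]=1/(m-1)$,

$$
\mathbb E\sum_j(N_j/N_1)^{2R}\le1+(m-1)\frac{\theta}{1-\theta}\,\mathbb E\frac{U_1}{1-U_1}=\frac1{1-\theta}.
$$

Taking $Q(x)=x^R$ and applying Jensen's inequality gives

$$
\mathbb E\,\ell_1(R)\ge\mathbb E\frac{\alpha_1^{2R}}{\sum_j\alpha_j^{2R}}\ge1-\theta. \tag{11}
$$

**Lognormal.** Write $N=e^{bY}$ with $Y$ standard normal, and put $L=\sqrt{2\ln m}=2bR^\star$.

The normalized monomials $\psi_k=N^ke^{-k^2b^2}$ have Gram matrix $(e^{-b^2(j-k)^2/2})_{j,k}$. By Poisson summation, this Toeplitz matrix has a continuous, strictly positive symbol. Its least eigenvalue is therefore bounded below independently of $R$. Thus $\mathcal K\le C_b\sum_{k\le R}\psi_k^2$, with $C_b$ depending only on $b$.

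Here $\psi_k^2=e^{tY-t^2/2}$ with $t=2kb$, which is the density of $\mathcal N(t,1)$ relative to $\mathcal N(0,1)$. Suppose $R\le(1-\varepsilon)R^\star$, and let $y=(1-\varepsilon/2)L$. On $\{Y\le y\}$,

$$
\mathcal K\le M:=C_bRe^{y^2/2}=m^{(1-\varepsilon/2)^2+o(1)}.
$$

Also $\mathbb E[\mathcal K;Y>y]\le C_bR\,\mathbb P(Y>\varepsilon L/2)\to0$. Lemma 10 proves hiding.

For exposure, we use the standard Gaussian extreme-value limits: $LY_1=2\ln m-\frac12\ln\ln m+O_{\mathbb P}(1)$, and $L(Y_1-Y_2)$ converges in law to an exponential variable. Since $\mathbb E\sum_je^{LY_j}=m^2$, Markov's inequality gives, whp,

$$
1/\ell_1(\lceil R^\star\rceil)\le\sum_je^{L(Y_j-Y_1)}\le\ln^2m .
$$

Moreover, $g\ge(\ln m)^{-3/4}$ whp. Apply Lemma 11 with $k\ge\varepsilon R^\star-1$. Then $k\sqrt g$ is at least of order $(\ln m)^{1/8}$, which proves exposure.

**Exponential.** Normalize $\mathbb EN=1$. The Laguerre polynomials $L_k$ are orthonormal for $e^{-x}dx$. For $x\geq0$, they satisfy [18]

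$$
|L_k(x)|\le e^{x/2},\qquad xL_k=(2k+1)L_k-(k+1)L_{k+1}-kL_{k-1}.
$$

The recurrence implies that every polynomial $P$ of degree at most $k$ satisfies

$$
\|xP\|_{L^2}\le(4k+2)\|P\|_{L^2}. \tag{12}
$$

Suppose $R\le(1-\varepsilon)R^\star$, and take $\mathcal K=\sum_{k=0}^RL_k^2$. Put $y=(1-\varepsilon/2)\ln m$ and $j=\lfloor\varepsilon\ln m/16\rfloor$. On $[0,y]$, we have $\mathcal K\le M:=(R+1)m^{1-\varepsilon/2}$. Applying (12) $j$ times gives

$$
\mathbb E[\mathcal K;N>y]\le(R+1)\Big(\frac{4(R+j)}y\Big)^{2j}\le(R+1)\Big(\frac{1-3\varepsilon/4}{1-\varepsilon/2}\Big)^{2j}\to0 .
$$

Lemma 10 proves hiding.

For exposure, let $k=\lceil(1+\varepsilon/2)R^\star\rceil$ and $n=\lceil\sqrt k\rceil$, and define

$$
P=n^{-1/2}\sum_{l=k-n+1}^k(-1)^lL_l .
$$

The function $P(x)^2e^{-x}$ is a probability density on $[0,\infty)$, bounded by $n$. Its mean is $(4+o(1))k$ by the recurrence, so its variance is $o(k^2)$ by (12). It therefore puts mass at least $1/2$ on $[(1+\varepsilon/4)\ln m,\,2\ln m]$. Some $x_0$ in this interval satisfies $P(x_0)^2e^{-x_0}\ge1/(2\ln m)$.

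Whp, $N_1\le x_0$. The polynomial $Q(x)=xP(x+x_0-N_1)$ then satisfies

$$
Q(N_j)^2/Q(N_1)^2\le2n(\ln m)\,e^{N_j-N_1}.
$$

The variables $e^{-N_j}$ are uniform order statistics, so $\mathbb E\sum_je^{N_j-N_1}=\sum_j1/j$. Hence $1/\ell_1(k+1)\le\ln^4m$ whp.

The gap $N_1-N_2$ is exponential, so $g\ge(\ln m)^{-3/2}$ whp. At least $\varepsilon R^\star/2-2$ degrees remain, and Lemma 11 proves exposure.

**Uniform.** The orthonormal Legendre polynomials give $\mathcal K\le\sum_{k=0}^R(2k+1)=(R+1)^2$. Lemma 10 proves hiding.

For exposure, take $R=\lceil m^{1/2+\varepsilon}\rceil$ and $k=\lfloor R/2\rfloor-1$. Let $Q(x)$ be proportional to $xT_k(2x/\alpha_2-1)$, with $Q(\alpha_1)=1$. Whp $g\ge m^{-1-\varepsilon}$, so

$$
\|Q(\alpha)-\mathbf 1_1\|\le2\sqrt m\,e^{-k\sqrt g}\to0 .
$$

Set $\rho=c_0/R$. Since $s\le2/m$, we have $s/\rho\to0$, and Lemma 4 applies. The polynomial $Q$ has degree at most $R/2$ and is bounded by $1$ on $[0,s]$. Expanding it in Chebyshev polynomials on that interval gives $|Q|_\rho\le(C\rho/s)^{R/2}$.

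Let $f$ be the combination of the $\delta_r$ with Taylor polynomial $Q$. By (2) and (3),

$$
\|f(\alpha)-Q(\alpha)\|\le\sqrt m\,(s/\rho)^R|Q|_\rho\le\sqrt m\,(Cs/\rho)^{R/2}\to0 .
$$

Since $f(\alpha)\in S_R$, Proposition 2 proves exposure. This completes the proof of Theorem 5. ∎

## Appendix C. Proofs of the Extensions

Throughout, we translate and scale so that $\mu=0$ and $\sigma=1$.

### C.1 Unknown Weights

*Proof of Proposition 7.* Unroll (10) at radius $s$, using $D_l\le\|\alpha\|\|\delta_l(\alpha)\|$. For $2\le r\le R$,

$$
\|\delta_r(\alpha)-\alpha^r\|\le C_R\Big(s\|\alpha^r\|+\|\alpha\|\sum_{l<r}\|\delta_l(\alpha)\|\,\|\alpha^{r-l}\|\Big),
$$

where $C_R$ depends only on $R$. The sequence $\|\alpha^k\|$ is log-convex. Hence, for $1\le l<r$,

$$
\|\alpha\|\,\|\alpha^l\|\,\|\alpha^{r-l}\|\le\|\alpha\|^2\|\alpha^{r-1}\|\le\omega_r\|\alpha^r\|,\qquad 
\omega_r:=\|\alpha\|^2\Big(\frac{\|\alpha\|}{\|\alpha^r\|}\Big)^{1/(r-1)}.
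$$

We have $\|\alpha\|^2=O_{\mathbb P}(1/m)$ and $\|\alpha^r\|\ge m^{1/2-r}$, so $\omega_r=O_{\mathbb P}(1)$. Induction gives $\|\delta_l(\alpha)\|=O_{\mathbb P}(\|\alpha^l\|)$.

Furthermore, $\|\alpha^R\|\ge s^R=m^{R/a-R+o_{\mathbb P}(1)}$. Since $R/a>1/2$, it follows that $\omega_R\to0$ in probability. Thus $\|\delta_R(\alpha)-\alpha^R\|=o_{\mathbb P}(\|\alpha^R\|)$. The identity $v^{(R)}-v^{(R-1)}=E\delta_R(\alpha)$ and (11) finish the proof. ∎

### C.2 Gaussian Updates and Finite Precision

*Proof of Proposition 8.* We bound the unmixing coefficients, then the perturbation of the increments.

*Coefficients.* Put $\chi=s^R/\gamma_R$ and $\rho'=s/c_0$. In the proof of Theorem 3, $|\pi_k|_{\rho'}\le(Cs)^k$. Thus (6)–(8) give $|f|_{\rho'}\le C^R\chi\|f(\alpha)\|$. Applying (3) at radius $\rho'$ yields

$$
\sum_r|\lambda_r|s^r\le C^R\chi\,\Big\|\sum_r\lambda_r\delta_r(\alpha)\Big\|. \tag{13}
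$$

Suppose $0$ and $R$ of the weights are pairwise at least $\Delta$ apart. The divided difference of $\pi_R$ at these nodes equals $1$, so $\gamma_R\ge R!\,(\Delta/2)^R$.

In cases (a) and (b), divide $[1,2]$ into $2R$ equal intervals. Whp each contains a dataset size. Choosing one from every second interval gives $\chi\le(CN_1)^R$. In case (c), the same argument on $[0,\frac12\ln m]$ gives $\chi\le C^R$. In all three cases, $C^R\chi=m^{O(1)}$ whp.

*Increments.* Let $G=(w_1,\dots,w_m)$ and $\Gamma=G^\top G$. Let $z$ be the unit vector along $v^{(0)}$, or $z=0$ if $v^{(0)}=0$. Standard Gaussian concentration gives

$$
\|\Gamma-I\|+\|G^\top z\|\le\eta:=C\sqrt{m/d}
$$

except with probability $Ce^{-m}$. We work on this event, with $A$ large enough that $\eta\le s$.

Use tildes for quantities in the Gaussian model. Then $\|\tilde p^{(1)}-\alpha\|\le C\eta$ and $\tilde p^{(r+1)}=\Psi(\tilde p^{(r)},\Gamma)$, where $\Psi$ is the probability vector

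$$
\Psi(p,\Gamma)_i\propto\alpha_i\big((p-\mathbf 1_i)^\top\Gamma(p-\mathbf 1_i)\big)^{-1/2}.
$$

On $\{\|p\|\le1/4,\ \|\Gamma-I\|\le1/4\}$, the first two derivatives of $\Psi$ are universally bounded, because $\sum_i\alpha_i=1$. For $0\le p\le2\alpha$, direct differentiation gives

$$
\|D_p\Psi(p,I)\|\le C(s+\|\alpha\|^2)\le Cs .
$$

By induction, $\|\tilde p^{(r)}-p^{(r)}\|\le C\eta$.

For $r\ge2$, increment $r+1$ is an average of $D_p\Psi$ applied to increment $r$. These averages differ by at most $C\eta$ between the two models. Since $\|\delta_r(\alpha)\|\le(Cs)^{r-1}$ by (10), a second induction gives

$$
\|\tilde\delta_r-\delta_r(\alpha)\|\le C^r\eta\,s^{r-2}.
$$

By (13), every linear combination of the increments changes by relative error at most $C^R\chi\eta s^{-2}$. This is $o(1)$ for large $A$. Hence $\|P_{\tilde S_R}-P_{S_R}\|=o(1)$, and the error of (9) changes by $o(1)$.

*Leakage.* The optimal frame-model estimator, truncated to norm at most $2$, now gives the lower bound on Gaussian leakage.

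For the upper bound, let $V=\operatorname{span}\{v^{(0)},\dots,v^{(R)}\}$. The law of the updates is invariant under orthogonal maps fixing $v^{(0)}$, and the transcript is equivariant. So the conditional mean of $w_i$ has an equivariant version. This version is fixed by reflection through $V$, and hence lies in $V$. By Jensen's inequality, the Gaussian leakage is at most

$$
\mathbb E\|P_Vw_i\|^2=\|P_{S_R}\mathbf 1_i\|^2+o(1).
$$

This proves (i).

*Rounding.* On the event above, $\Phi$ is $C$-Lipschitz on the ball of radius $1/4$ about the origin. Oracle errors of size $\xi=m^{-AR}$ therefore move the iterates by at most $C^R\xi$. By (13), they move (9) by at most $C^R\chi s^{-R}\xi$. This is $o(1)$ for large $A$, which proves (ii). ∎

### C.3 Chosen Broadcasts

*Proof of Proposition 9.* The first call returns the mean $v=v^{(1)}$. Put $u_i=w_i-v$, so that $\sum_iu_i=0$ and $\langle u_i,u_j\rangle=1\{i=j\}-1/m$. For a unit vector $y$, let $x_i=\langle y,u_i\rangle$. Taylor expansion gives

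$$
\Phi(v+ty)+\Phi(v-ty)-2v=\frac{3t^2}{m(1-1/m)^2}\sum_ix_i^2u_i+O(t^3).
$$

Both calls have effective weights $(1+O(t))/m$. The server starts from a uniformly random $y$ and repeatedly replaces it by the normalized left side.

We analyze the limit $t\to0$. By continuity, a sufficiently small $t=t(m)$ has the same guarantee. In the limit, the coordinates evolve by

$$
x_i'\propto x_i^2-\frac1m\sum_jx_j^2 .
$$

Relabel so that $|x_1|$ is initially largest. Define

$$
\zeta=\max_{j\ne1}|x_j/x_1|,\qquad \omega=\frac1m\sum_j(x_j/x_1)^2 .
$$

The recursion and the definitions imply

$$
\zeta'\le\max\Big\{\zeta^2,\frac\omega{1-\omega}\Big\},\qquad \omega'\le\frac\omega{(1-\omega)^2},\qquad \omega\le\zeta^2+\frac1m .
$$

Initially, $x$ is proportional to a standard Gaussian vector minus its coordinate average. The Gaussian extreme-value limits give $\zeta\le1-(\ln m)^{-2}$ and $\omega\le1/\ln m$ whp.

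Each step decreases $1/\omega$ by at most $2$. Thus $\omega\le2/\ln m$ for $O(\log\log m)$ steps, and the first inequality gives $\zeta\le1/8$ within that many steps. From then on, $\zeta'\le4\max\{\zeta^2,1/m\}$. Another $O(\log\log m)$ steps give $\zeta\le m^{-1/2}$.

At that point, $\sum_i(x_i/x_1)^2u_i=u_1+O(m^{-1/2})$. The next unit vector $y$ therefore satisfies $\|v+y-w_1\|=o(1)$. ∎
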